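# A Complexity Dichotomy for Presburger Extensions of Graded Modal Logic over Finite Transitive Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graded modal logic compares the number of accessible worlds satisfying a formula with a constant. Kazakov and Pratt-Hartmann proved that its satisfiability problem over transitive frames is NExpTime-complete. We determine how far this bound extends when finitely many Presburger-definable counting modalities are added and frames are finitely branching. If every added modality is a Boolean combination of thresholds and congruences on individual counts, the problem remains NExpTime-complete over transitive, serial transitive and reflexive transitive frames. Otherwise it is ExpSpace-complete over the first two classes and 2-NExpTime-hard over the third, for which we give no upper bound. In particular, full Presburger modal logic is ExpSpace-complete over finite transitive frames. Over the other classes defined by reflexivity, seriality, symmetry, transitivity and the Euclidean property, the added modalities do not change the complexity.

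## I. Introduction

A *counting modality* is given by a relation $Q\subseteq\mathbb N^k$. The formula $Q(\phi_1,\dots,\phi_k)$ is true at a world if $(\#\phi_1,\dots,\#\phi_k)\in Q$, where $\#\phi$ is the number of accessible worlds satisfying $\phi$. Graded modal logic, $\mathcal{GM}$, has the modalities $\Diamond_{\ge C}\phi$ and $\Diamond_{\le C}\phi$, which express $\#\phi\ge C$ and $\#\phi\le C$. For a finite set $\mathcal Q$ of relations definable in Presburger arithmetic, let $\mathcal{GM}(\mathcal Q)$ extend $\mathcal{GM}$ by the corresponding modalities. Such a language might say that $\#\phi$ is even, or that $\#\phi=\#\psi$.

All these languages embed in *Presburger modal logic*, $\mathcal{PM}$ [2], whose counting formulas are
$$\sum_i a_i\,\#\phi_i\ge b\qquad\text{and}\qquad\sum_i a_i\,\#\phi_i\equiv b \pmod m,$$
with all integers in binary. We write $\mathcal{PM}^+$ for the fragment in which the coefficients $a_i$ of inequalities are non-negative.

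Let Rfl, Ser, Sym, Tr and Eucl be the classes of reflexive, serial, symmetric, transitive and Euclidean frames, and let $\mathcal F$ be a set of these classes. Our starting point is the following classification.

**Theorem 1** (Kazakov and Pratt-Hartmann [1]). *Satisfiability for $\mathcal{GM}$ over $\bigcap\mathcal F$ is*

1. *NP-complete if $\mathrm{Eucl}\in\mathcal F$ or $\{\mathrm{Sym},\mathrm{Tr}\}\subseteq\mathcal F$;*
2. *PSpace-complete if $\mathcal F\subseteq\{\mathrm{Rfl},\mathrm{Ser},\mathrm{Sym}\}$;*
3. *NExpTime-complete if $\mathrm{Tr}\in\mathcal F\subseteq\{\mathrm{Rfl},\mathrm{Ser},\mathrm{Tr}\}$, even with subscripts at most $1$.*

The larger languages need finite counts, so from now on *all frames are finitely branching*. This does not affect Theorem 1, since $\mathcal{GM}$ has the finite model property over each $\bigcap\mathcal F$. (The difficult, transitive case is in [1, Sec. IV-A].)

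Call $Q\subseteq\mathbb N^k$ *periodic* if there are $B,M\ge1$ such that
$$z\in Q\iff z+M\mathbf e_i\in Q\qquad\text{whenever } z_i\ge B,$$
where $\mathbf e_i$ is the $i$th unit vector. Equivalently, $Q$ is a Boolean combination of conditions $z_i\ge b$ and $z_i\equiv b\pmod M$. These relations are also called *monadically decomposable*, and it is decidable whether a Presburger formula defines one [3]. Our main result is that periodicity governs the complexity over transitive frames.

**Theorem 2.** *Let $\mathrm{Tr}\in\mathcal F\subseteq\{\mathrm{Rfl},\mathrm{Ser},\mathrm{Tr}\}$, and let $\mathcal Q$ be a finite set of Presburger-definable relations. Satisfiability for $\mathcal{GM}(\mathcal Q)$ over the finitely branching frames in $\bigcap\mathcal F$ is*

1. *NExpTime-complete if every member of $\mathcal Q$ is periodic;*
2. *ExpSpace-complete if some member is not periodic and $\mathrm{Rfl}\notin\mathcal F$;*
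3. *2-NExpTime-hard if some member is not periodic and $\mathrm{Rfl}\in\mathcal F$.*

*The upper bound in (1) holds for all of $\mathcal{PM}^+$, and that in (2) for all of $\mathcal{PM}$. The lower bounds hold with subscripts at most $1$.*

We prove Theorem 2 in Section IV. Part (1) extends the NExpTime bound of Theorem 1 to a more expressive language. Parts (2) and (3) show that no further Presburger-definable modality can be accommodated. This conclusion is unconditional in the reflexive case, by the nondeterministic time hierarchy theorem, and otherwise assumes NExpTime $\ne$ ExpSpace. We do not determine the exact complexity in (3).

Two observations explain the increase in complexity. First, every non-periodic Presburger relation can be used to force two counts to be equal. Second, comparisons of counts let a world demand a successor by name. Suppose $w$ stores an $L$-bit string and that, for each bit, less than a $1/L$ fraction of the successors of $w$ disagree with it. Then some successor carries exactly that string. Polynomially many comparisons thus do the work of exponentially many diamonds.

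The other frame classes yield to standard methods, as we show in Section III.

**Theorem 3.** *Over finitely branching frames, cases (1) and (2) of Theorem 1 hold for $\mathcal{PM}$ and for every $\mathcal{GM}(\mathcal Q)$.*

Theorem 1 is the case $\mathcal Q=\emptyset$ of Theorems 2 and 3, and it supplies the lower bounds in Theorem 2(1) and Theorem 3.

The classification of [1] has previously been extended to converse modalities [4]. Over transitive frames, graded converse gives undecidability [5], and ungraded converse gives 2-ExpTime-completeness [4], [6]. Pratt-Hartmann and Tendera [7] treat the fluted fragment with threshold counting and one transitive relation, and prove ExpSpace-hardness for its two-variable part. These languages do not compare counts with each other. Demri and Lugiez [2] proved that $\mathcal{PM}$ is PSpace-complete without frame conditions, which is the case $\mathcal F=\emptyset$ of Theorem 3. The closest result on transitive frames that we know in the literature is due to Feng [8], who axiomatizes and proves decidable the logic whose only modality is $\#\phi\ge\#\psi$. That language cannot express graded modalities [9]. It is a fragment of $\mathcal{PM}$, so our ExpSpace upper bound applies to it.

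Some of our tools have precedents. We select maximal witnesses as in Fine's selective filtration [10], and Section IV-A develops the model-shrinking argument of [1]. Tree-like decompositions whose parts contain the successors subject to upper bounds were used for transitive roles in [11]. In $\mathcal{PM}$ these successors cannot be read off the formula, and we identify them by a dimension argument.

## II. Preliminaries

We write $R(w)$ for the set of successors of $w$, and $\boxdot\phi$ for $\phi\wedge\Box\phi$. In upper bounds, formulas are represented with repeated subformulas shared. Quantifier elimination then translates $\mathcal{GM}(\mathcal Q)$ into $\mathcal{PM}$ in polynomial time, and into $\mathcal{PM}^+$ if all members of $\mathcal Q$ are periodic.

Given $\phi\in\mathcal{PM}$, let $\psi_1=\top,\psi_2,\dots,\psi_d$ list $\top$ and the subformulas of $\phi$. Let $M$ be the product of the moduli in $\phi$. Choose $n\ge d$, linear in the size of $\phi$, so that $2^n$ exceeds both $M$ and the sum of the absolute values of all the other integers in $\phi$.

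A *type* is a vector $t\in\{0,1\}^d$ of truth values for the $\psi_i$ that respects $\top$ and the Boolean connectives. It *contains* $\psi_i$ if $t_i=1$. A vector $x\in\mathbb N^d$ *fits* $t$ if $t$ contains exactly those counting subformulas that hold when each $\#\psi_i$ is replaced by $x_i$.

A *labelled frame* $(W,R,\tau)$ assigns a type $\tau(w)$ to each world. For finite $X\subseteq W$, put $\tau(X)=\sum_{v\in X}\tau(v)$. The labelling is *correct* if $\tau(R(w))$ fits $\tau(w)$ for every $w$. By structural induction, $\phi$ is satisfiable over a frame exactly when that frame has a correct labelling in which some type contains $\phi$.

In a transitive frame, $v$ is a *strict* successor of $w$ if $wRv$ but not $vRw$. The *cluster* of $w$ consists of $w$ and all $v$ with $wRv$ and $vRw$. For clusters, $K<L$ means that the members of $L$ are strict successors of those of $K$. We then say that $L$ is *above* $K$. A *top-down* listing places each cluster after all listed clusters above it.

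We use three standard facts. Existential Presburger arithmetic is in NP (see [12]). Presburger-definable sets are semilinear [13]. Finally, the integer Carathéodory theorem of Eisenbrand and Shmonin [14] gives the following.

**Lemma 1.** *A sum of vectors in $\{0,1\}^d$ is a non-negative integer combination of at most $2d\log_2(4d)$ of those vectors.*

## III. Euclidean and non-transitive frames

We prove the upper bounds in Theorem 3, using Lemma 1 in the manner of [15].

Suppose first that all frames in $\bigcap\mathcal F$ are Euclidean. By [1, Lemma 2], the subframe generated by $w_0$ has domain $\{w_0\}\cup C$, where $C=R(R(w_0))\supseteq R(w_0)$, and every world of $C$ has successor set $C$. Put $X_1=R(w_0)\setminus\{w_0\}$ and $X_2=C\setminus R(w_0)$. Membership of such a frame in $\bigcap\mathcal F$ depends only on whether $w_0\in C$ and on which $X_i$ are empty.

By Lemma 1, we may relabel each $X_i$ with polynomially many of the types already occurring in it, keeping $\tau(X_i)$ fixed. The first coordinate ensures that $|X_i|$ is unchanged, and the labelling stays correct. An NP algorithm therefore guesses the shape of the frame, the type of $w_0$ and the two lists of types. It then checks the existential Presburger sentence asserting that suitable positive multiplicities exist.

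Now let $\mathcal F\subseteq\{\mathrm{Rfl},\mathrm{Ser},\mathrm{Sym}\}$, and let $h$ be the modal depth of $\phi$. Consider finite type-labelled trees of height at most $h$. The *count* of a node is the sum of its children's types, plus its own type if $\mathrm{Rfl}\in\mathcal F$, plus the type of its parent (if any) if $\mathrm{Sym}\in\mathcal F$. Call a tree *good* if its root type contains $\phi$ and, at every node of level less than $h$, the count fits the type and is non-zero if $\mathrm{Ser}\in\mathcal F$.

A model unravels into a good tree. The children of a copy of $w$ are copies of its successors, omitting $w$ in the reflexive case and the world copied by the parent in the symmetric case. Conversely, take a good tree, add the loops and reverse edges required by reflexivity and symmetry, and add loops at level $h$. By induction, subformulas of modal depth at most $h-i$ have their prescribed values at level $i$, so we obtain a model.

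Lemma 1 lets us assume that each node has polynomially many distinct child types. An alternating algorithm guesses these, checks that multiplicities exist, and continues universally with one child. It runs in polynomial time, which gives PSpace [16]. This proves Theorem 3.

## IV. Transitive frames

This section proves Theorem 2. A point-generated, finitely branching transitive frame is finite. We therefore take models to be finite and generated by the world satisfying the formula. For the upper bounds, seriality is handled by conjoining $\boxdot\Diamond\top$.

### A. Membership in NExpTime

Deleting successors can falsify a congruence. We select a small set of clusters and then repair the residues by adding copies.

**Lemma 2.** *If $\phi\in\mathcal{PM}^+$ has a finite transitive model, it has one with $2^{O(n^3)}$ worlds, which is reflexive if the original is.*

*Proof.* Put $B=2^n$. Whether $x$ fits a type depends only on the numbers $\min(x_i,B)$ and $x_i\bmod M$. We start with a correct labelled frame and preserve these data.

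**Stage 1.** While a cluster has at least $B+M$ worlds of one type, delete $M$ of them. Any world that saw them still sees $B$ worlds of that type, so the labelling stays correct. Each cluster now has at most $2^d(B+M)$ worlds.

**Stage 2.** For a cluster $K$, put
$$y(K)=\sum_{L>K}\tau(L),\qquad H(K)=\{i\mid y(K)_i\ge B\}.$$
Call $L>K$ *rigid for $K$* if $\tau(L)_i>0$ for some $i\notin H(K)$, and *flexible for $K$* otherwise. Let $G(K)$ be the subgroup of $(\mathbb Z/M)^d$ generated by the residues of $\tau(L)$ for $L$ flexible for $K$.

If $K<L$, then $H(L)\subseteq H(K)$. Hence every cluster flexible for $L$ is flexible for $K$, and $G(L)\subseteq G(K)$. The *rank*
$$\rho(K)=|H(K)|+\lfloor\log_2|G(K)|\rfloor\le d+dn$$
thus satisfies $\rho(L)\le\rho(K)$, with strict inequality if either inclusion is proper.

Each $K$ *selects* clusters of three kinds.

(a) It selects all clusters rigid for $K$. There are at most $dB$.

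(b) For each $i\in H(K)$, list top-down the $L>K$ with $\tau(L)_i>0$. It selects the shortest initial segment whose $i$th coordinates sum to at least $B$. This has at most $B$ members, and each member $L$ has $i\notin H(L)$.

(c) List top-down the clusters flexible for $K$. It selects those whose residues are not in the subgroup generated by the earlier ones. We call these the *generators* of $K$. There are at most $dn$, and their residues generate $G(K)$. For each generator $L$, the group $G(L)$ lies in the subgroup generated by the earlier residues, so $G(L)\ne G(K)$.

Let $K_0$ have a world whose type contains $\phi$. Let $S$ be the closure of $\{K_0\}$ under selection, and consider a shortest selection path $K_0,\dots,K_l$ to a member of $S$. Steps of kinds (b) and (c) lower the rank. If $K_j,K_{j+1},K_{j+2}$ had equal rank, then $K_{j+2}$ would be rigid for $K_{j+1}$ and $H(K_j)=H(K_{j+1})$. So $K_{j+2}$ would be rigid for $K_j$, giving a shorter path. Hence $l\le2(d+dn)+1$ and $|S|\le2^{O(n^3)}$.

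**Stage 3.** Keep only the clusters in $S$. For each $K\in S$ and each generator $L$ of $K$, add $m_{K,L}<M$ isomorphic copies of $L$, said to be *attached to $K$*. Let $\pi$ send each copy to its original and fix $S$. Above a cluster $J$ of the new frame we place the $L\in S$ with $\pi(J)<L$, and the copies attached to any $K\ge\pi(J)$.

If $J'$ is placed above $J$, then $\pi(J)<\pi(J')$, so everything placed above $J'$ is placed above $J$. This is therefore a strict partial order on clusters. It defines a transitive frame, reflexive if the original was.

Let $y'$ be the analogue of $y$ in the new frame. Then $y'(J)=y'(\pi(J))$. For $K\in S$, the vector $y'(K)$ arises from $y(K)$ by adding and subtracting vectors $\tau(L)$ with $L$ flexible for $K$. Thus the coordinates outside $H(K)$ are unchanged, and the residue of $y'(K)-y(K)$ lies in $G(K)$. The coordinates in $H(K)$ remain at least $B$, by (b).

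Going through $S$ top-down, choose the $m_{K,L}$ to make this residue zero. The choice at $K$ does not affect clusters already treated. The resulting labelling is correct and has the required size. ∎

Guessing and checking such a labelled frame gives the upper bound in Theorem 2(1).

### B. Membership in ExpSpace

Now let $\phi\in\mathcal{PM}$. We divide the successors of each world into an exponentially bounded set, which we count exactly, and a remainder, for which we record only the types that occur.

For a type $t$, let $A_tx\ge b_t$ consist of the inequalities contained in $t$ and the integer negations of the other inequalities of $\phi$. A set $P$ of types is *free for* $(t,x)$ if there are integers $m_s\ge0$ and $r_s\ge1$, for $s\in P$, such that
$$x+\sum_{s\in P}m_ss\ \text{ fits } t,\qquad A_t\sum_{s\in P}r_ss\ge0.$$
We may add any multiple of $Mr$ to $m$, so the $m_s$ can all be made as large as we wish. Freeness is an existential Presburger condition with exponentially many variables.

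A *sketch* is a finite transitive labelled frame together with a set $P(w)$ of types for each world. Writing
$$\mathrm{Rig}(w)=\{v\in R(w)\mid\tau(v)\notin P(w)\},$$
we require:

- **(S1)** if $wRv$, then $P(v)\subseteq P(w)$;
- **(S2)** $P(w)$ is free for $(\tau(w),\tau(\mathrm{Rig}(w)))$;
- **(S3)** the types in any one cluster contain the same counting subformulas.

A *defect* is a pair $(u,t)$ such that $t\in P(u)$ but $u$ has no successor of type $t$.

**Lemma 3.** *A sketch without defects extends to a correct finite transitive labelled frame.*

*Proof.* The worlds of a cluster $K$ have the same successors and, by (S1), the same set $P(K)$. By (S3), the same vectors fit their types. For each $t\in P(K)$, choose a successor $v_{K,t}$ of type $t$, and add $m_{K,t}$ new worlds of type $t$, *attached to $K$*. Let $\pi$ send these to $v_{K,t}$ and fix the old worlds.

Let $R'(u)$ consist of $R(\pi(u))$ and all worlds attached to the cluster of $\pi(u)$ or to a cluster above it. If $uR'v$, then $\pi(u)R\pi(v)$, and hence $R'(v)\subseteq R'(u)$. So $R'$ is transitive. Since $u$ and $\pi(u)$ have the same type and the same $R'$-successors, it suffices to make the old worlds correct.

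For $w\in K$, (S1) gives
$$\tau(R'(w))=\tau(\mathrm{Rig}(w))+\sum_{t\in P(K)}(y_t+m_{K,t})\,t,$$
where the $y_t\in\mathbb N$ depend only on the sketch and on the numbers chosen for clusters above $K$. By (S2), we can choose the $m_{K,t}$ top-down so that this vector fits $\tau(w)$. ∎

The added worlds need not be reflexive, which is why this section does not cover $\mathrm{Rfl}\cap\mathrm{Tr}$.

Call a set $C$ of worlds of a sketch *closed* if, for each $w\in C$, it includes $\mathrm{Rig}(w)$ and contains a member of the cluster of $w$ of each type occurring in that cluster. Put
$$\Gamma=2^{4n^2},\qquad N=(1+2^d)(1+2^d\Gamma^d)^{d+1}=2^{O(n^4)}.$$

**Lemma 4.** *Every correct finite transitive labelled frame can be made into a sketch without defects in which each world $v$ belongs to a closed set $\mathrm{cl}(v)\subseteq\{v\}\cup R(v)$ of size at most $N$.*

*Proof.* Let $U_j(w)\subseteq\mathbb Q^d$ be the span of the types carried by at least $\Gamma^j$ successors of $w$. These spaces decrease with $j$. Let $k(w)\le d$ be the least $k\ge0$ with
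$$\operatorname{codim}U_{k+1}(w)\le k.$$
For $k=k(w)$, minimality gives $\operatorname{codim}U_k(w)\ge k$. Hence $U_k(w)=U_{k+1}(w)$. Call this space $U(w)$. Its codimension is $k(w)$.

If $wRv$, then $U_j(v)\subseteq U_j(w)$ for all $j$. Consequently,
$$k(w)\le k(v),\qquad U(v)\subseteq U(w),\qquad U(v)=U(w)\ \text{ if } k(v)=k(w).\tag{1}$$

Let $P(w)$ consist of those types of successors of $w$ that lie in $U(w)$. Then (S1) and (S3) hold, and there are no defects. With $k=k(w)$, each type outside $U_k(w)$ is carried by fewer than $\Gamma^k$ successors, so $|\mathrm{Rig}(w)|\le2^d\Gamma^k$.

To prove (S2), write $t=\tau(w)$, $P=P(w)$ and $x=\tau(\mathrm{Rig}(w))$. Let $m_s$ be the number of successors of type $s\in P$. Then $x+\sum m_ss$ fits $t$, and it remains to find $r$. We may assume $P\neq\emptyset$. The vector $m$ lies in the pointed rational polyhedron
$$\Big\{\mu\ge0\ \Big|\ A_t\sum_{s\in P}\mu_ss\ge b_t-A_tx\Big\}.$$
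Apart from $\mu\ge0$, it has at most $n$ constraints. In absolute value, their coefficients are at most $2^n$ and their right-hand sides at most $2^{2n+1}\Gamma^k$. The non-zero coordinates of a vertex solve a non-singular square subsystem of order at most $n$. By Cramer's rule, they are at most
$$n!\,2^{n(n-1)}\,2^{2n+1}\,\Gamma^k<\Gamma^{k+1}.$$

By the decomposition theorem for polyhedra [12], $m$ is a convex combination of vertices plus a rational vector $r\ge0$ with $A_t\sum r_ss\ge0$. Therefore $r_s>0$ whenever $m_s\ge\Gamma^{k+1}$. The types with $m_s\ge\Gamma^{k+1}$ span $U_{k+1}(w)\supseteq P$, so $\sum_{s\in P}s=\sum_{s\in P}c_ss$ for some rational $c$ supported on them. For small rational $\varepsilon>0$, replacing each $r_s$ by $r_s+\varepsilon(1-c_s)$ makes every coordinate positive and leaves $\sum r_ss$ unchanged. Clearing denominators proves (S2).

Finally, consider a path $v=v_0,\dots,v_l$ with $v_{i+1}\in\mathrm{Rig}(v_i)$ that is shortest for its endpoints. If $i+2\le l$ and $k(v_i)=k(v_{i+1})$, then (1) gives $v_{i+2}\in\mathrm{Rig}(v_i)$, a contradiction. Hence $l\le d+1$, and such paths reach at most $(1+2^d\Gamma^d)^{d+1}$ worlds. For each world reached, add one member of its cluster of each type occurring there. Worlds in one cluster have the same set $\mathrm{Rig}$, so the result is closed. ∎

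A *certificate* is a finite tree of height at most $2^d$. Each node $\nu$ carries a sketch with domain $C_\nu$ and a set $X_\nu\subseteq C_\nu$ of at most $N$ *new* worlds. At the root, all worlds are new and some type contains $\phi$. A node $\nu$ has one child $\nu'$ for each defect $(u,t)$ of its sketch with $u\in X_\nu$, subject to the following conditions.

- **(C1)** $C_{\nu'}$ is the disjoint union of $C_\nu$ and $X_{\nu'}$. The worlds of $C_\nu$ keep their types, their sets $P$ and their successor sets.
- **(C2)** Some world of $X_{\nu'}$ has type $t$.
- **(C3)** Every $z\in X_{\nu'}$ has $\tau(z)\in P(u)$ and $P(z)\subseteq P(u)$. Every successor of $z$ in $C_\nu$ is a strict successor of $u$.

**Lemma 5.** *The formula $\phi$ has a finite transitive model if and only if it has a certificate.*

*Proof.* Given a model of $\phi$ at $w_0$, apply Lemma 4, and put the restriction to $\mathrm{cl}(w_0)$ at the root. We maintain that $C_\nu$ is a closed subset of the model, that its relation is contained in $R$, and that each $u\in X_\nu$ has successor set $R(u)\cap C_\nu$.

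Let $(u,t)$ be a defect with $u\in X_\nu$. In the model, $u$ has successors of type $t$. None is in $C_\nu$, so by closedness none is in the cluster of $u$. Choose one, $v$, that has no strict successor of type $t$. Put $X_{\nu'}=\mathrm{cl}(v)\setminus C_\nu$, and give each $z\in X_{\nu'}$ the successor set $R(z)\cap C_{\nu'}$.

The new relation is transitive and is contained in $R$, and every world retains its set $\mathrm{Rig}$ from the model. So we have a sketch satisfying (C1) and (C2). In the model, each $z\in X_{\nu'}$ is a strict successor of $u$ outside $\mathrm{Rig}(u)\subseteq C_\nu$, which gives (C3). Along a branch, each chosen $v$ is a strict successor of the previous one. Their types are therefore distinct, and the height is at most $2^d$.

Conversely, take a certificate, and rename worlds so that the $X_\nu$ are pairwise disjoint. Let $E$ be the union of the relations of its sketches. By (C1), $E$ is transitive. Whenever $\nu'$ is the child for $(u,t)$, add a *link* from $u$ to every world of $X_{\nu'}$. Let $R$ be the transitive closure of $E$ and the links. Then (S1) holds by (C3), and there are no defects by (C2).

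For (S2), it suffices to show that $\mathrm{Rig}$ is unchanged, that is,
$$aRc\ \Longrightarrow\ aEc\ \text{ or }\ \tau(c)\in P(a).$$
We use induction on the length of a path from $a$ to $c$. A single edge or link satisfies the claim. For a longer path with first step from $a$ to $b$, either $\tau(c)\in P(b)\subseteq P(a)$, or $bEc$. In the latter case, if $aEb$, then $aEc$. If instead $(a,b)$ is a link into $X_{\nu'}$, then $c\in X_{\nu'}\cup C_\nu$, and (C3) gives the claim.

For (S3), we show that no closed walk uses a link. Otherwise, choose on such a walk a link $(u,z)$ into $X_{\nu'}$ with $\nu'$ as deep as possible. The walk then follows $E$-edges until it leaves $X_{\nu'}$. It arrives at some $c\in C_\nu$, which is a strict $E$-successor of $u$. Replace this segment by the edge $(u,c)$. Repeating removes all links and leaves a closed $E$-walk containing a strict edge, which is impossible. So the $R$-clusters are the $E$-clusters, and (S3) holds. Lemma 3 now supplies a model. ∎

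A branch of a certificate has at most $2^d+1$ sketches, each with at most $(2^d+1)N$ worlds. Their conditions, including freeness, can be checked in exponential space. We can thus guess and verify a certificate depth-first in exponential space. Savitch's theorem gives the upper bound in Theorem 2(2).

### C. ExpSpace-hardness

Fix a non-periodic Presburger-definable relation $Q\subseteq\mathbb N^k$. We first use $Q$ to simulate linear equations, and then use equations to encode a game.

**Lemma 6.** *There is a Boolean combination $\chi(x,y_1,\dots,y_r)$ of atoms $Q(T_1,\dots,T_k)$, where each $T_i$ is a sum of distinct variables and a natural number, such that:*

1. *$\chi(x,\bar y)$ and $\chi(x',\bar y)$ imply $x=x'$;*
2. *for some $a,p\in\mathbb N^{r+1}$ with all $p_i>0$, $\chi(a+\lambda p)$ holds for every $\lambda\in\mathbb N$.*

*Proof.* Define $Q$ by a Boolean combination of $h$ inequalities and some congruences with moduli dividing $M$. Since $Q$ is not periodic, there is a coordinate, say the first, which is unbounded on
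$$Z=\{z\mid\text{exactly one of } z,\ z+M\mathbf e_1\text{ is in }Q\}.$$
If $z\in Z$, some inequality changes truth value between $z$ and $z+M\mathbf e_1$. Hence each fibre $Z_{\bar z}=\{z_1\mid(z_1,\bar z)\in Z\}$ has at most $hM$ elements.

Let $s\ge1$ be the largest number such that, for every $B$, some fibre has at least $s$ elements that are $\ge B$. Fix $B$ such that no fibre has $s+1$ elements that are $\ge B$. Let $\chi(x,e_1,\dots,e_{s-1},\bar z)$ say that
$$B+j+x+e_1+\dots+e_j\in Z_{\bar z}\qquad(0\le j<s).$$
These $s$ numbers are strictly increasing, so $B+x$ is the least element of $Z_{\bar z}$ that is $\ge B$. This proves (1).

By the choice of $s$, the coordinate $x$ is unbounded on the set defined by $\chi$. This set is semilinear, so it includes a ray $\{a+\lambda p\mid\lambda\in\mathbb N\}$ along which $x$ increases. Replace each variable with $p_i=0$ by the constant $a_i$. This preserves (1) and gives (2). ∎

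A *system* is an expression
$$\Phi=\eta\wedge\boxdot\Big(\theta\wedge\bigwedge_j(g_j\to E_j)\Big).$$
Here $\eta$, $\theta$ and the $g_j$ are propositional. Each $E_j$ is a linear equation, with binary integer coefficients, in terms $\#\pi$ and $[\pi]$ for propositional $\pi$. The term $[\pi]$ is $1$ if $\pi$ holds at the current world and $0$ otherwise. A model of $\Phi$ is *plain* if it is finite, reflexive and transitive, and each term $[\pi]$ of $\Phi$ is constant on each cluster.

**Lemma 7.** *From a system $\Phi$ one can compute in polynomial time a $\mathcal{GM}(\{Q\})$-formula $\Phi^*$, with subscripts at most $1$, such that:*

1. *every finite transitive model of $\Phi^*$ has a substructure satisfying $\Phi$;*
2. *if $\Phi$ has a plain model, then $\Phi^*$ has a finite reflexive transitive model.*

*Proof.* By repeated doubling, each $E_j$ is equivalent to the solvability over $\mathbb Z$ of polynomially many equations of the forms
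$$y=\#\pi,\qquad y=[\pi],\qquad y_1+y_2=y_3,$$
with $y_1,y_2,y_3$ distinct. (The constants $1$ and $0$ are $[\top]$ and $[\bot]$, and a variable is copied by adding zero.) We use separate variables for each $j$.

Introduce a letter $\mathit{main}$, *unit* letters $u_0,\dots,u_c$, where $c$ is the largest constant in $\chi$, and *padding* letters $y^+,y^-$ for each variable $y$. Reading $y$ as $\#y^+-\#y^-$, rewrite the three forms as
$$\#y^+=\#\big(y^-\vee(\mathit{main}\wedge\pi)\big),$$
$$\big(\pi\to\#y^+=\#(y^-\vee u_0)\big)\wedge\big(\neg\pi\to\#y^+=\#y^-\big),$$
$$\#(y_1^+\vee y_2^+\vee y_3^-)=\#(y_1^-\vee y_2^-\vee y_3^+).$$
Replace each resulting equality $\#\alpha=\#\beta$ by
$$\chi(\alpha\vee q_0,q_1,\dots,q_r)\wedge\chi(\beta\vee q_0,q_1,\dots,q_r),\tag{2}$$
with fresh padding letters $q_i$. Inside $\chi$, sums are read as disjunctions, and a constant $i$ as $u_1\vee\dots\vee u_i$. Call the resulting translation $E_j^*$. Let $\xi$ say that all the new letters are pairwise exclusive, and let $\Phi^*$ be
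$$\mathit{main}\wedge\eta\wedge\boxdot\xi\wedge\boxdot\Big(\mathit{main}\to\theta\wedge\bigwedge_i(\Diamond_{\ge1}u_i\wedge\Diamond_{\le1}u_i)\wedge\bigwedge_j(g_j\to E_j^*)\Big).$$

At a $\mathit{main}$-world of a model of $\Phi^*$, the disjunctions have their intended counts. By Lemma 6(1), formula (2) implies $\#\alpha=\#\beta$ there. Restricting to the $\mathit{main}$-worlds therefore gives a model of $\Phi$.

Conversely, take a plain model, and make $\mathit{main}$ true throughout it. For each unit letter, add one reflexive world satisfying it, seen from all old worlds. Now treat the old clusters top-down. At $K$, we may add reflexive worlds that satisfy a single padding letter, have no other successors, and are seen from $K$ and the clusters below it. This gives the padding letters any sufficiently large counts at $K$, without affecting clusters already treated.

For each $j$ with $g_j$ true somewhere in $K$, fix an integer solution of the equations for $E_j$. By plainness, one solution serves all of $K$. Choose large counts $\#y^\pm$ with the required differences. For each equality $\#\alpha=\#\beta$ that now holds, take a large $\lambda$ and arrange
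$$\#q_0=a_0+\lambda p_0-\#\alpha,\qquad\#q_i=a_i+\lambda p_i\quad(i\ge1).$$
Then (2) holds by Lemma 6(2). ∎

A *token game* has *positions* and *names*, both $\ell$-bit strings. It is given by an initial position $s_0$, a number $T<2^\ell$ in binary, and Boolean circuits $\mathrm{Acc}(s)$ and $\mathrm{Move}(s,e,s^0,s^1)$. For a finite multiset $X$ of names, the pair $(s,X)$ is *winning* if either $\mathrm{Acc}(s)$ holds, or there are $e\in X$ and $s^0,s^1$ such that $\mathrm{Move}(s,e,s^0,s^1)$ holds and both $(s^h,X-e)$ are winning. Such a move *spends* $e$. The game is *winnable* if $(s_0,X)$ is winning for some $X$ of size $T$.

**Lemma 8.** *Deciding whether a token game is winnable is ExpSpace-hard.*

*Proof.* By [16], every ExpSpace language is accepted by a one-tape alternating machine whose computations use less than $D$ time and space, where $D$ is exponential in the input length. We may assume that each non-halting configuration has two successors, indexed by $\delta\in\{0,1\}$. Write configurations as words of length $D$ over an alphabet $\Sigma$. Each symbol of a successor is determined by $\delta$ and three adjacent symbols of the current configuration.

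We use the names $*$, the numbers $i<D$, and the triples $(i,j,a)$ with $i,j<D$ and $a\in\Sigma$. Let $T$ be their number. The first move spends $*$ and branches into two procedures. One spends all the other names in turn and accepts. This forces $X$ to contain each name exactly once.

The other procedure simulates the machine. To *write* $a$ in place $j$ of row $i$, it spends all $(i,j,b)$ with $b\ne a$. To *read* that place, it guesses $a$ and spends $(i,j,a)$. A written place can be read once, and only the correct guess succeeds.

The procedure writes the initial configuration in row $0$. Whenever it writes a row $i$, it remembers the machine state. If this is accepting, it accepts, and if it is rejecting, there is no move. Otherwise it spends $i$, choosing $\delta$ in an existential state and branching on $\delta$ in a universal one. It then reads row $i$ from left to right, keeping the last three symbols, and writes row $i+1$ as it goes.

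Non-branching moves have $s^0=s^1$. A position needs only counters of polynomial length and bounded further information, and moves are recognizable in polynomial time. The game is winnable exactly when the machine accepts. ∎

**Lemma 9.** *From a token game one can compute in polynomial time a system $\Phi$ with the following properties. If $\Phi$ has a finite transitive model, the game is winnable. If the game is winnable, $\Phi$ has a model over a finite partial order.*

*Proof.* Read names as numbers. A *label* is a triple $(s,c,\sigma)$ consisting of a position and numbers $c<2^\ell$ and $\sigma<2^{2\ell}$. It has $4\ell$ bits. Blocks of proposition letters encode, at each world, a name $e$, its own label $\Lambda=(s,c,\sigma)$, and two requested labels $\Lambda^h=(s^h,c^h,\sigma^h)$ for $h=0,1$. Subscripts denote bits.

We also use *sort* letters $\mathit{tok}$, $\mathit{pos}_h$ and $o_{h,j}$, for $h\in\{0,1\}$ and $j<4\ell$, and write $\mathit{pos}$ for $\mathit{pos}_0\vee\mathit{pos}_1$. The formula $\theta$ makes the sorts pairwise exclusive. Using auxiliary letters for circuit gates, it also says that, at a $\mathit{pos}$-world, a letter $\mathit{acc}$ has the value $\mathrm{Acc}(s)$, and that if $\mathit{acc}$ is false there, then
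$$\mathrm{Move}(s,e,s^0,s^1),\qquad c^0=c^1=c-1,\qquad\sigma^0=\sigma^1=\sigma-e.$$
The formula $\eta$ says $\mathit{pos}$, $s=s_0$ and $c=T$. The guarded equations are, for all $h,b\in\{0,1\}$ and $j<4\ell$,
$$\mathit{pos}\to\#\mathit{tok}=\sum_i2^i[c_i],\qquad \mathit{pos}\to\sum_i2^i\,\#(\mathit{tok}\wedge e_i)=\sum_i2^i[\sigma_i],\tag{3}$$
$$\mathit{pos}\wedge\neg\mathit{acc}\wedge(\Lambda^h_j=b)\ \to\ 4\ell\cdot\#(\mathit{pos}_h\wedge\Lambda_j\ne b)+\#o_{h,j}+1=\#\mathit{pos}_h.\tag{4}$$

In a finite transitive model, let $X(w)$ be the multiset of names of the $\mathit{tok}$-successors of a $\mathit{pos}$-world $w$. By (3), it has size $c$ and sum $\sigma$. Suppose $w$ is not accepting. By (4), for each $j$, fewer than $\#\mathit{pos}_h/(4\ell)$ of its $\mathit{pos}_h$-successors differ from its request $\Lambda^h$ in bit $j$. Hence some such successor $v_h$ has exactly the requested label.

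By transitivity, $X(v_h)$ is a submultiset of $X(w)$. It has size $c-1$ and sum $\sigma-e$, so $X(v_h)=X(w)-e$. Following these successors from the root gives a winning strategy, each of whose pairs $(s,X)$ is realized by a world.

Conversely, suppose the game is winnable. Fix $T$ reflexive $\mathit{tok}$-worlds with the required names. Let $X$ be a set of these worlds, let $(s,X)$ be winning, and let $h\in\{0,1\}$. By induction on $|X|$, we construct a finite partial order satisfying $\theta$, (3) and (4) everywhere. Its set of $\mathit{tok}$-worlds will be $X$, and its root a $\mathit{pos}_h$-world whose label records $s$, $|X|$ and the sum of the names in $X$.

If $s$ is accepting, place the root below $X$. Otherwise take a winning move, and take the structures for $(s^0,X-e)$ and $(s^1,X-e)$ with root sorts $\mathit{pos}_0$ and $\mathit{pos}_1$. Make them disjoint except for their common $\mathit{tok}$-worlds. Place a new root, recording the move, below both structures and below the spent token. Only (4) at the new root remains to be satisfied.

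Add twins of the two old roots. These are reflexive worlds with the same letters and strict successors as the originals, whose only strict predecessor is the new root. A twin of sort $\mathit{pos}_h$ increases the right-hand side of the applicable equations (4) for $h$ and changes nothing else in them. After enough twins are added, no left-hand side exceeds its right-hand side. Maximal $o_{h,j}$-worlds placed directly above the new root make up the differences. ∎

Models over finite partial orders are plain. Lemmas 7–9 thus give ExpSpace-hardness over every class of finitely branching frames between $\mathrm{Rfl}\cap\mathrm{Tr}$ and $\mathrm{Tr}$. This completes the proof of Theorem 2(2).

### D. 2-NExpTime-hardness over reflexive frames

Reflexivity lets equations fix the sizes of clusters, and hence square a count. Introduce sorts $a_0,\dots,a_r$ and a marker letter $\mathit{mk}$. Let $F_i$ be the conjunction of the equations
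$$\#a_0=2,\qquad\#(a_j\wedge\mathit{mk})=\#a_{j-1}\quad(1\le j\le i).$$
For $1\le i\le r$, impose
$$a_i\to F_{i-1}\wedge(\#a_i=\#a_{i-1})\wedge(\#(a_i\wedge\mathit{mk})=1).\tag{5}$$
Write $N_i=2^{2^i}$.

**Lemma 10.** *In a finite reflexive transitive structure satisfying (5) everywhere, $F_i$ implies $\#a_i=N_i$.*

*Proof.* We use induction, the case $i=0$ being immediate. For $i\ge1$, every $a_i$-world sees exactly $N_{i-1}$ worlds of sort $a_i$. If an $a_i$-world $v$ sees an $a_i$-world $v'$, their sets of $a_i$-successors are nested and of equal size, so they coincide. By reflexivity, $v$ belongs to this set, so $v'$ sees $v$.

The $a_i$-successors of $v$ are therefore exactly the $a_i$-worlds of its cluster. There are $N_{i-1}$ of them, and one is marked. Hence $\#a_i=N_{i-1}\cdot\#(a_i\wedge\mathit{mk})$ at every world. Under $F_i$, this is $N_{i-1}^2=N_i$. ∎

These conditions are satisfiable. Take two reflexive $a_0$-worlds. For each $i\ge1$, take $N_{i-1}$ pairwise incomparable clusters, each with $N_{i-1}$ worlds of sort $a_i$, one of them marked. Let these see all worlds of sorts $a_j$ with $j<i$. Call this structure $\mathfrak G$. A world of a different sort placed below $\mathfrak G$ satisfies $F_r$.

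We reduce from the problem of tiling a square of side $N_{r-1}$, subject to horizontal and vertical constraints on colours and a prescribed beginning of the bottom row, with $r$ in unary. The usual encoding of computations by tilings shows that this is 2-NExpTime-hard (see [17, Sec. 6.1]). Cells are bit strings $z$ of length $2^r$, so there are $N_r$ of them.

Consider the following alternating exponential-time machine. It universally chooses a cell. It guesses colours for that cell and for its right and upper neighbours, where these exist, and rejects unless they obey the constraints and the initial condition. It then universally chooses one of these cells, $z$, and accepts with $z$ and its guessed colour $\gamma$ on the tape.

Form the game of Lemma 8 for this machine, with additional *address names* $\langle j,b\rangle$ for $j<2^r$ and $b\in\{0,1\}$. These are included in $T$ and in the procedure that spends all names. When the machine accepts, the game reads the last row, spends $\langle j,1-z_j\rangle$ for every $j$, and enters an accepting position designated a *query for $\gamma$*. The address names then remaining are
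$$X_z=\{\langle j,z_j\rangle\mid j<2^r\}.$$

Extend the system of Lemma 9 by (5), a sort $\mathit{cell}$, letters for the colours, and a letter $\mathit{root}$ asserted by $\eta$. Let $\theta$ give each $\mathit{cell}$-world exactly one colour. Let it also define $\mathit{adr}$ to hold at the $\mathit{tok}$-worlds with address names, and $\mathit{qry}_\gamma$ to hold at the $\mathit{pos}$-worlds whose positions are queries for $\gamma$. Add
$$\mathit{cell}\to\#\mathit{adr}=2^r,\qquad\mathit{qry}_\gamma\to\#(\mathit{cell}\wedge\gamma)=1,$$
$$\mathit{root}\to F_r\wedge(\#\mathit{cell}=\#a_r).$$

Suppose this system has a finite reflexive transitive model. As in Lemma 9, the model realizes a winning strategy. A world realizing a query about $z$ and $\gamma$ sees a $\mathit{cell}$-world of colour $\gamma$. That world sees $2^r$ address tokens, all with names in $X_z$, so it sees precisely those named by $X_z$.

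Every cell is queried, so the root sees such a world for each $z$, and different cells give different worlds. By Lemma 10, the root sees only $N_r$ worlds of sort $\mathit{cell}$. There is thus exactly one for each $z$. Let $f(z)$ be its colour. All the guesses of the strategy agree with $f$, so $f$ is a tiling.

Conversely, let $f$ be a tiling. Carry out the construction of Lemma 9 along the strategy that guesses according to $f$. For each $z$, add a single reflexive $\mathit{cell}$-world of colour $f(z)$ below the tokens named by $X_z$. Let it be seen by all the worlds querying $z$ and their predecessors. These worlds already see those tokens, so (3) and (4) are unaffected. Finally, place $\mathfrak G$ above the root, with all label letters false on $\mathfrak G$, and make $\mathit{root}$ true only at the root. This is a plain model.

Substructures of reflexive transitive structures are reflexive and transitive. Lemma 7 therefore gives a polynomial-time reduction to $\mathcal{GM}(\{Q\})$ over $\mathrm{Rfl}\cap\mathrm{Tr}$, which proves Theorem 2(3).

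## V. Conclusion

We have extended the classification of Kazakov and Pratt-Hartmann to graded modal logic with any finite set of Presburger-definable counting modalities, over finitely branching frames. The NP and PSpace bounds survive every such extension. The NExpTime bound survives when the added modalities are periodic. A single non-periodic modality makes satisfiability ExpSpace-complete over transitive and serial transitive frames, and 2-NExpTime-hard over reflexive transitive frames. The last case is the only one in which we have not given matching bounds. All these results hold whether graded subscripts are written in unary or in binary.
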